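\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{scheme}{Scheme}[section]

\def\R{\mathbb R}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\ADMM{{\tt FedADMM}}
\def\MA{{\tt MiFedADMM}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{A Sharp Memory Threshold for Acceleration of\\ Multi-Step Inertial Federated ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-step inertial federated ADMM, the server extrapolates along the last $s$ differences of its aggregates. The available theory assumes that every client is selected at least once in any $s_0$ consecutive rounds. We determine how many inertial steps are needed for acceleration under this assumption. For bounded coefficients prescribed in advance, the answer on federated least squares is exactly $2s_0-1$. If $s\le 2s_0-2$, every such coefficient sequence, of either sign and with any dependence on time, needs $\Omega(\kappa\log(1/\epsilon))$ rounds in the worst case, where $\kappa$ is the condition number. This holds even when all clients share one scalar quadratic. If $s=2s_0-1$, explicit coefficients in $[-1,1]$ need only $\mathcal O(s_0\sqrt\kappa\log(\kappa/\epsilon))$ rounds. Without strong convexity, the same threshold separates the rates $\Omega(1/T)$ and $\mathcal O(1/T^2)$. We also show that, once $s_0\ge2$, constant coefficients do not accelerate for any $s$.
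\end{abstract}

\section{Introduction}
In federated learning (FL), a server and $N$ clients solve
\begin{equation}\label{prob}
\min_x\ f(x):=\sum_{i=1}^N p_if_i(x),\qquad p_i>0,\quad \sum_{i=1}^Np_i=1,
\end{equation}
where only client $i$ has access to the loss $f_i$. The main cost is the number of communication rounds (CRs), and typically only some clients take part in each CR. The method \ADMM\ of Zhou and Li \cite{ZL} handles partial participation by letting the server aggregate the most recent message of every client.

Li, Wang, Yan, Yan and Han \cite{LWYYH} proposed to speed it up without changing the clients. In their method \MA, the server adds a prescribed combination of the last $s$ aggregate differences to the current aggregate, in the spirit of the multi-step inertial methods of \cite{LFP}. Assuming that no client is absent for $s_0$ consecutive CRs, they prove an $\mathcal O(1/T)$ stationarity bound for $s=1$, which is the order already known for $s=0$. In their experiments, more inertial steps give fewer CRs. This raises the question whether inertia can improve the order of the guarantee under their participation assumption, and how large $s$ must then be.

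Earlier results do not answer this question. With exact gradients, one inertial step suffices for the optimal order \cite{Nes}. Poon and Liang \cite{PL} explain why inertia can fail to speed up ADMM locally. The closest lower bound that we know is due to G\"urb\"uzbalaban, Rafi, Aybat and Bajwa \cite{DREAM}. They show that the heavy-ball and Nesterov methods with constant parameters and positive momentum lose acceleration under a fixed gradient delay, and they restore it by matching the extrapolation to the known delay. In our setting the delays are unknown and vary across clients, and the server averages stale models.

Time-varying coefficients are the main obstacle to a lower bound. A method can accelerate through occasional long steps, without keeping any momentum \cite{Young,AP}, and bounded inertial coefficients can build an arbitrarily long step over several CRs. Ma and Chen \cite{MC} obtained lower bounds for gradient descent with predetermined steps by chaining selected long steps; see \cite{JCY,JH} for later improvements. We borrow this idea. For gradient descent, it limits the achievable acceleration. Here the participation schedule can also change the length of a long step, and this excludes acceleration altogether.

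Our contributions are the following.
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item \textbf{Lower bound.} For $s\le 2s_0-2$, no bounded prescribed coefficient sequence improves on the linear dependence on the condition number (Theorem \ref{thm:lower}). The coefficients may depend on the condition number and on the horizon. This is the main result.
\item \textbf{Algorithm.} For $s=2s_0-1$, an explicit coefficient rule gives Nesterov's rates on heterogeneous least squares, for every admissible schedule and any number of local iterations. With logarithmically many local iterations, it accelerates on all smooth strongly convex problems (Theorem \ref{thm:upper}).
\item \textbf{Constant coefficients.} For $s_0\ge2$, time-invariant coefficients do not accelerate, whatever their number, sign and size. Two clients suffice to show this (Theorem \ref{thm:const}).
\end{enumerate}

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:alg} describes the method and our coefficient rule. Section \ref{sec:conv} states the results, and Section \ref{sec:con} concludes. The proofs are in the appendices.

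\section{Preliminaries}\label{sec:pre}
This section collects the notation, the two problem classes and the participation model.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms. The oscillation of a real function is $\osc F=\max F-\min F$. The \emph{symmetric hull} of a set $A$ is the convex hull of $A\cup(-A)$. The initial point is $x_0$, a minimizer of $f$ is $x^*$, and $R=\|x_0-x^*\|$.

\subsection{Assumptions}
Let $L>0$ and $0\le\mu\le L$. When $\mu>0$, put $\kappa=L/\mu$.

\begin{assumption}\label{ass:smooth}
Each $\nabla f_i$ is $L$-Lipschitz. The function $f$ is $\mu$-strongly convex (convex if $\mu=0$) and has a minimizer.
\end{assumption}

\begin{assumption}\label{ass:quad}
Assumption \ref{ass:smooth} holds and each $f_i$ is a convex quadratic.
\end{assumption}

Let $\mathcal N^t\subseteq[N]$ be the set of clients selected in round $t\ge1$. We use the participation model of \cite[Scheme 4.1]{LWYYH}.

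\begin{scheme}\label{scheme}
For every $t\ge0$, $\mathcal N^{t+1}\cup\dots\cup\mathcal N^{t+s_0}=[N]$.
\end{scheme}

\section{Multi-step inertial ADMM for FL}\label{sec:alg}
We first write \MA\ round by round, and then give the coefficients that attain the threshold.

\subsection{The iteration}
We take the penalties $\beta_i=p_i\beta$ with $\beta\ge3L$, as the theory of \cite{LWYYH} requires. Local subproblems are solved exactly, which meets every tolerance allowed there. Put $h_i=f_i/\beta$ and $h=f/\beta$. The multiplier of client $i$ then always equals $-p_i\nabla f_i(y_i)$, where $y_i$ is its local model. One local ADMM iteration at a broadcast point $x$ replaces $y_i$ by the unique solution $y_i^+$ of
\begin{equation}\label{local}
y_i^++\nabla h_i(y_i^+)=x+\nabla h_i(y_i).
\end{equation}
Let $m_t$ be the value after round $t\ge0$ of the aggregate
\[
\sum_ip_iz_i,\qquad z_i:=y_i-\nabla h_i(y_i).
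\]
Initially $y_i=x_0$, so $m_0=x_0-\nabla h(x_0)$. Set $m_t=x_0$ for $t<0$, and $d_t=m_t-m_{t-1}$. In round $t\ge1$, the server broadcasts
\begin{equation}\label{server}
x_t=m_{t-1}+\sum_{j=1}^s a_{j,t}\,d_{t-j}.
\end{equation}
Each client in $\mathcal N^t$ applies \eqref{local} $k_0\ge1$ times with $x=x_t$. The other clients do nothing.

\begin{remark}
As in \cite{LWYYH}, the scalars $a_{j,t}$ are an input of the method. They do not depend on the iterates or on the realized schedule. They are restricted to $(0,1/2)$ in \cite{LWYYH}. We allow any fixed interval $[-B,B]$, and any dependence on $L,\mu,\beta,k_0,s_0$ and the horizon $T$.
\end{remark}

\subsection{Algorithmic design}
Group the rounds into epochs of length $s_0$. For $t=(e-1)s_0+l$ with $e\ge1$ and $l\in[s_0]$, set
\begin{equation}\label{rule}
a_{j,t}=\begin{cases}-1,&1\le j<l,\\ \theta_e,& l\le j<l+s_0,\\ 0,&\text{otherwise},\end{cases}
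\end{equation}
where $\theta_e\in[0,1]$. This uses $s=2s_0-1$ steps. With $M_e:=m_{es_0}$, the sum in \eqref{server} telescopes, and every broadcast in epoch $e$ equals
\begin{equation}\label{hold}
\bar x_e=M_{e-1}+\theta_e(M_{e-1}-M_{e-2}).
\end{equation}

\begin{remark}
Rule \eqref{rule} holds the broadcast fixed until every client has answered, and then takes Nesterov's step \cite{Nes}. Acting once per participation window is a familiar device in FL; see, e.g., \cite{WJ}. The analysis must account for the different numbers of ADMM iterations that clients perform within an epoch.
\end{remark}

\section{Convergence analysis}\label{sec:conv}
We treat in turn the cases $s=2s_0-1$ and $s\le2s_0-2$, and then constant coefficients.

\subsection{Accelerated rates at the threshold}
\begin{theorem}\label{thm:upper}
Suppose the server follows Scheme \ref{scheme} and uses \eqref{rule}.
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
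\item Let $\mu>0$, $\tau=\frac13\sqrt{\mu/\beta}$ and $\theta_e=\frac{1-\tau}{1+\tau}$. Suppose that Assumption \ref{ass:quad} holds, or that Assumption \ref{ass:smooth} holds and $2^{k_0}\ge144\beta/\mu$. Then for all $T\ge1$,
\[
\|x_T-x^*\|\le \tau^{-1}(1-\tau/4)^{\lceil T/s_0\rceil-1}R.
\]
\item Suppose Assumption \ref{ass:quad} holds with $\mu=0$, and let $\theta_e=\frac{e+6}{e+9}$. Then for all $T\ge1$,
\[
f(x_T)-f(x^*)\le 162\,\beta s_0^2R^2/T^2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:upper}.
\end{proof}

\subsection{No acceleration below the threshold}
In this subsection and its proofs, $n:=s_0\ge2$ and $|a_{j,t}|\le B$. Padding with zeros, we take $s=2n-2$. A \emph{constant} is a positive number that depends only on $n$ and $B$. The hard problems are
\begin{equation}\label{hard}
h_i(y)=\tfrac q2y^2\quad(y\in\R,\ i\in[N]),\qquad x_0=1,\qquad 0<q\le\tfrac13.
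\end{equation}

Divide the first $7nJ$ rounds into $J$ \emph{windows} of length $7n$. A \emph{pattern} is a subset $P$ of $\{n,\dots,6n\}\cup\{7n\}$ that contains $n$, $6n$ and $7n$, and whose consecutive elements differ by at most $n$. Let $\cP$ be the set of patterns and $\Xi$ the simplex of probability vectors on $\cP$. We identify a pattern with the corresponding vertex of $\Xi$, and write $P(t)=\max\{u\in P:u\le t\}$.

Given $\xi^1,\dots,\xi^J\in\Xi$, index the clients by $(P_1,\dots,P_J)\in\cP^J$. Such a client has weight $\prod_w\xi^w_{P_w}$, and in window $w$ it participates in the rounds listed in $P_w$. Clients of weight zero are discarded. This schedule is consistent with Scheme \ref{scheme}. The \emph{state} after window $w$ is
\[
(m,\nu):=(m_{7nw},\,-d_{7nw}/q),
\]
so the initial state is $(1-q,1)$. The first lemma shows that the state evolves by $2\times2$ matrices.

\begin{lemma}\label{lem:window}
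If $\xi^w=\xi$, window $w$ multiplies the state by
\[
\Phi_w(\xi)=\begin{pmatrix}1-qG_{11}&-qG_{12}\\ G_{21}&G_{22}\end{pmatrix},\qquad G=G_w(\xi,q),
\]
where $G_w(\xi,q)$ is polynomial in $\xi$. Let $G_w(\xi,0)$ be the matrix of the map $(g,d_0)\mapsto(m_{7n},d_{7n})$ defined, with time counted from the start of the window, by \eqref{server} and
\begin{equation}\label{limit}
m_t=-d_0\ \ (t<0),\qquad m_t=0\ \ (0\le t<n),\qquad m_t=g+\sum_{P}\xi_Px_{P(t)}\ \ (n\le t\le7n).
\end{equation}
Put $\phi_w(\xi)=G_w(\xi,0)_{22}$. There is a constant $K\ge1$ such that the entries of $G_w(\xi,q)$ and $G_w(\xi,0)$ are bounded by $K$ and differ by at most $Kq$, and $|\det\Phi_w(\xi)-\phi_w(\xi)|\le Kq$.
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:window}.
\end{proof}

The number $\phi_w(\xi)$ is the factor by which the window transmits momentum. The next lemma is where the threshold arises. It says that a window which never erases the momentum must respond differently to different schedules.

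\begin{lemma}\label{lem:key}
Suppose $\phi_w(P)\ne0$ for all $P\in\cP$. Let $u,v\in\R^2\setminus\{0\}$ satisfy $u_1v_1=0$. Then $\xi\mapsto v^\top G_w(\xi,0)u$ is not constant on $\Xi$.
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:key}.
\end{proof}

Call window $w$ \emph{live} if $|\phi_w|\ge1/2$ on $\Xi$. Let $\cR_w$ be the symmetric hull of the states after window $w$, over all $\xi^1,\dots,\xi^w$. This compact set has the following two properties.
\begin{itemize}[leftmargin=17pt]
\item $\Phi_w(\xi)\cR_{w-1}\subseteq\cR_w$ for every $\xi\in\Xi$.
\item The absolute value of a linear functional attains its maximum over $\cR_w$ at the state of an actual schedule.
\end{itemize}
Such hulls are also used in the theory of quasi-controllable systems \cite{KKP}.

\begin{lemma}\label{lem:reach}
There are constants $c_0,q_0$ with the following property. If $q\le q_0$, window $w$ is live and $(m,\nu)\in\cR_{w-1}$, then $\cR_w\supseteq[-\varrho,\varrho]^2$, where $\varrho=c_0(|m|+q|\nu|)$.
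\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:reach}.
\end{proof}

We now use the schedule in two ways. On stretches where the coefficients can build much momentum, we maximize it and force an overshoot. Elsewhere we minimize it. The next lemma compares the gain from the former with the loss on the latter.

\begin{lemma}\label{lem:chain}
There are constants $\alpha\in(0,1)$ and $C_1,C_2,X_0\ge1$, and a non-increasing left-continuous function $Z:(0,\infty)\to\{0,\dots,J\}$ determined by the coefficients, such that the following holds. For every $X\ge X_0$ and $q=C_1/X$, the set $\cR_J$ contains a point $(m,\nu)$ with $|\nu|\le C_2X^\alpha|m|$ and
\begin{equation}\label{balance}
\log|m|\ge-1+Z(X)-\frac{C_2}{X}\Big(J+\int_0^Xy^{\alpha-1}Z(y)\,dy\Big).
\end{equation}
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:chain}.
\end{proof}

Since $Z$ does not depend on $q$ and $\alpha<1$, a suitable choice of the curvature gives the main result.

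\begin{theorem}\label{thm:lower}
For every $s_0\ge2$ and $B>0$ there is $C\ge2$ with the following property. Let $\kappa\ge C$, $\beta\ge3L$, $k_0,T\ge1$, $s\le2s_0-2$ and $|a_{j,t}|\le B$. Then there are $\lambda\in[\mu,L]$, a finite set of equally weighted clients with $f_i(x)=\lambda x^2/2$, and a schedule obeying Scheme \ref{scheme} with all $\mathcal N^t$ nonempty, such that
\[
|x_T-x^*|\ge C^{-1}\exp(-CT/\kappa)\,|x_0-x^*|.
\]
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor}
Fix $s_0\ge2$, $B\ge1$, $k_0\ge1$ and $\beta=3L$. Consider the best prescribed coefficients in $[-B,B]$, against the worst problem under Assumption \ref{ass:quad} and the worst schedule under Scheme \ref{scheme}.
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item For $\kappa\ge C$ and $\epsilon\le C^{-2}$, the least $T$ that guarantees $\|x_T-x^*\|\le\epsilon R$ is
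\[
\Omega\big(\kappa\log(1/\epsilon)\big)\ \text{ if }s\le2s_0-2,\qquad
\mathcal O\big(s_0\sqrt\kappa\log(\kappa/\epsilon)\big)\ \text{ if }s\ge2s_0-1.
\]
The same holds under Assumption \ref{ass:smooth} when $2^{k_0}\ge432\kappa$.
\item For $\mu=0$, the guaranteed value of $f(x_T)-f(x^*)$ is $\Omega(LR^2/T)$ if $s\le2s_0-2$, and $\mathcal O(Ls_0^2R^2/T^2)$ if $s\ge2s_0-1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower}. For the lower bound in b), apply Theorem \ref{thm:lower} with $\kappa=CT$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} concerns the broadcast point at a prescribed horizon. Its constant comes from a compactness argument and is not explicit. The number of clients grows with $T$, and some rounds involve only a small fraction of them, as Scheme \ref{scheme} permits. The theorem makes no claim about uniform sampling at a fixed rate, which is used in the experiments of \cite{LWYYH}.
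\end{remark}

\subsection{Constant coefficients}
Rule \eqref{rule} varies within each epoch. More memory cannot replace this time dependence.

\begin{theorem}\label{thm:const}
Let $\kappa\ge2$, $\beta\ge3L$, $k_0\ge1$, and $a_{j,t}=a_j$ for arbitrary $s$ and $a_1,\dots,a_s\in\R$. Take two equally weighted clients with $f_i(x)=\lambda x^2/2$, and $x_0=1$. For some $\lambda\in\{\mu,2\mu\}$, and for either full or alternating participation,
\[
\limsup_{t\to\infty}|x_t|^{1/t}\ge1-C_*\mu/\beta,
\]
where $C_*$ is an absolute constant.
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:const}.
\end{proof}

\section{Conclusion}\label{sec:con}
Under the participation model of \cite{LWYYH}, bounded prescribed inertia can accelerate \ADMM\ on least squares if and only if $s\ge2s_0-1$. For $s_0\ge2$, the coefficients must also vary in time. Thus several inertial steps are necessary as soon as clients may miss a round, and the required number is set by the longest absence.

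Three questions remain open here. The first is what unbounded or adaptive coefficients can achieve below the threshold. The second is whether the negative entries in \eqref{rule} can be avoided by using more steps. The third is whether the threshold stays the same for non-quadratic losses when $k_0$ is small.

\appendix
\section{Some basics}
Let $\sigma,D\ge0$. Suppose that numbers $E,E'$ and vectors $x,M,M'$ satisfy
\begin{align}
E'&\le E+\tfrac12\|x-M\|^2-\tfrac12\|M'-M\|^2-\tfrac14D,\label{A1}\\
E'&\le\tfrac12(1-\tfrac\sigma2)\|x\|^2-\tfrac12\|M'\|^2+D.\label{A2}
\end{align}
For $0<\tau\le1/5$, add these with weights $1-\tau$ and $\tau$, and use the identity
\[
(1-\tau)\|y-M\|^2+\tau\|y\|^2=\|y-(1-\tau)M\|^2+\tau(1-\tau)\|M\|^2
\]
at $y=x$ and $y=M'$. The coefficient of $D$ is non-positive, so
\begin{equation}\label{A3}
E'+\tfrac12\|M'-(1-\tau)M\|^2\le(1-\tau)E+\tfrac12\|x-(1-\tau)M\|^2-\tfrac{\tau\sigma}4\|x\|^2.
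\end{equation}
This is the usual potential argument for accelerated methods \cite{Nes,BT}.

We also use Landau's theorem, which follows from Schottky's theorem \cite[Chapter XII]{Conway} and Cauchy's estimate. There is an absolute constant $C_{\rm L}$ such that, if $\Psi$ is holomorphic on $|\zeta-1|<\gamma$, omits the values $0$ and $1$, and satisfies $|\Psi(1)|\le1$, then
\begin{equation}\label{landau}
|\Psi'(1)|\le C_{\rm L}/\gamma.
\end{equation}

\section{Proofs of theorems in Section \ref{sec:conv}}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Normalize $x^*=0$ and $h(0)=0$, and put $\sigma=\mu/\beta\le1/3$. Let $y_{i,e}$ be the model of client $i$ after epoch $e$. By Scheme \ref{scheme} and \eqref{hold}, it results from $y_{i,e-1}$ by $k_{i,e}\ge k_0$ applications of \eqref{local} at $\bar x_e$.

\underline{Two inequalities for quadratics.} Write $\nabla h_i(y)=H_iy+b_i$, where $0\preceq H_i\preceq I/3$ and $\sum_ip_ib_i=0$. The vectors $b_i$ cancel in \eqref{local} and in the aggregate. Hence $M_e=\sum_ip_i(I-H_i)y_{i,e}$ and
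\[
y_{i,e}=\bar x_e+\Gamma_iu_i,\qquad u_i:=y_{i,e-1}-\bar x_e,\qquad \Gamma_i:=\big(H_i(I+H_i)^{-1}\big)^{k_{i,e}}.
\]
Define
\[
E_e=\tfrac12\sum_ip_i\langle y_{i,e},(I-H_i)y_{i,e}\rangle-\tfrac12\|M_e\|^2,\qquad D=\sum_ip_i\langle u_i,H_iu_i\rangle.
\]
Expanding the squares gives, for every $x$,
\begin{equation}\label{ident}
\tfrac12\sum_ip_i\langle y_{i,e}-x,(I-H_i)(y_{i,e}-x)\rangle=E_e+\tfrac12\|x-M_e\|^2-h(x).
\end{equation}
Taking $x=M_e$ shows that $E_e\ge h(M_e)$.

Let $\omega$ be an eigenvalue of $H_i$ and $r$ the corresponding eigenvalue of $\Gamma_i$. Then $0\le r\le\min\{\omega,1/4\}$, and
\[
(1-\omega)(1-r^2)-(1-\omega)^2(1-r)^2=(1-\omega)(1-r)(\omega+2r-\omega r)\ge\omega/2.
\]
Subtract \eqref{ident} for $e$ from \eqref{ident} for $e-1$, both at $x=\bar x_e$. The last inequality and Jensen's inequality give
\begin{align*}
E_{e-1}-E_e+\tfrac12\|\bar x_e-M_{e-1}\|^2
&\ge\tfrac12\sum_ip_i\|(I-H_i)(I-\Gamma_i)u_i\|^2+\tfrac14D\\
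&\ge\tfrac12\|M_e-M_{e-1}\|^2+\tfrac14D.
\end{align*}
This is \eqref{A1} for $(E,E',x,M,M')=(E_{e-1},E_e,\bar x_e,M_{e-1},M_e)$. For real $x,u$, Young's inequality and $r\le\omega$ give
\[
(1-\omega)(x+ru)^2\le(1-\omega)(1+\tfrac\omega2)(x^2+2\omega u^2)\le(1-\tfrac\omega2)x^2+2\omega u^2.
\]
Summing over eigenvectors and clients, and using $\sum_ip_iH_i\succeq\sigma I$, we obtain \eqref{A2}. Thus \eqref{A3} holds in every epoch. With $H=\sum_ip_iH_i$, we also have $E_0=\frac12\langle x_0,H(I-H)x_0\rangle\le R^2/6$.

a) Note that $\tau<1/5$. Put $v_e=M_e-(1-\tau)M_{e-1}$ and $U_e^2=E_e+\frac12\|v_e\|^2$. Since $v_0=\tau x_0-\nabla h(x_0)$, we have $U_0\le R$. By \eqref{hold}, $(1+\tau)\bar x_e=M_{e-1}+v_{e-1}$. Therefore
\[
\|\bar x_e-(1-\tau)M_{e-1}\|^2=\|(1-\tau)v_{e-1}+\tau^2\bar x_e\|^2\le(1-\tau)\|v_{e-1}\|^2+\tau^3\|\bar x_e\|^2.
\]
As $\tau^2\le\sigma/2$, inequality \eqref{A3} gives $U_e\le(1-\tau/2)U_{e-1}$. Moreover,
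\begin{equation}\label{xU}
\|\bar x_e\|\le\|M_{e-1}\|+\|v_{e-1}\|\le(\sqrt{2/\sigma}+\sqrt2)\,U_{e-1}\le U_{e-1}/\tau.
\end{equation}
This proves a) under Assumption \ref{ass:quad}.

Now let Assumption \ref{ass:smooth} hold, with $2^{-k_0}\le\tau^2/16$. Redefine $E_e=h(M_e)$. Then $U_0\le R$ and \eqref{xU} remain valid. The exact gradient step $M'=\bar x_e-\nabla h(\bar x_e)$ satisfies
\[
h(M')+\tfrac12\|M'-y\|^2\le h(y)+\tfrac{1-\sigma}2\|\bar x_e-y\|^2\quad\text{for all }y,
\]
by smoothness and strong convexity. So it satisfies \eqref{A1} and \eqref{A2} with $E'=h(M')$ and $D=0$. Since $\|\nabla h\|^2\le2h/3$, the function $\sqrt h$ is $6^{-1/2}$-Lipschitz, and $U_e$ is a $1$-Lipschitz function of $M_e$. With $\Delta_e=\max_i\|y_{i,e}-\bar x_e\|$, it follows that
\[
U_e\le(1-\tau/2)U_{e-1}+\|M_e-M'\|\le(1-\tau/2)U_{e-1}+\tfrac43\Delta_e.
\]
By \eqref{local}, $\|y_i^+-x\|\le\frac13\|y_i^+-y_i\|$, so each local iteration at least halves the distance to $x$.

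Put $R_e=(1-\tau/4)^eR$. We claim that $U_e\le R_e$ and $\max_i\|y_{i,e}\|\le2R_e/\tau$. This holds for $e=0$. If it holds for $e-1$, then \eqref{xU} gives
\[
\Delta_e\le2^{-k_0}\cdot3R_{e-1}/\tau\le3\tau R_{e-1}/16.
\]
Hence $U_e\le R_e$ and $\|y_{i,e}\|\le(1/\tau+3\tau/16)R_{e-1}\le2R_e/\tau$. The claim and \eqref{xU} finish the proof of a).

b) Put $\tau_e=2/(e+9)$, $v_e=M_e-(1-\tau_e)M_{e-1}$ and $V_e=E_e+\frac12\|v_e\|^2$. The choice of $\theta_e$ gives
\[
\bar x_e-(1-\tau_e)M_{e-1}=(\tau_e/\tau_{e-1})\,v_{e-1}.
\]
Since $1-\tau_e\le(\tau_e/\tau_{e-1})^2$, inequality \eqref{A3} yields $V_e\le(\tau_e/\tau_{e-1})^2V_{e-1}$. Also $V_0\le2R^2/9$. Thus $h(M_e)\le18R^2/(e+9)^2$ for $e\ge0$, and this bound also holds for $e=-1$. As $\sqrt h$ is a seminorm,
\[
\sqrt{h(\bar x_e)}\le2\sqrt{h(M_{e-1})}+\sqrt{h(M_{e-2})}\le3\sqrt{18}\,R/(e+7).
\]
Take $e=\lceil T/s_0\rceil$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:window}}\label{app:window}
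\begin{proof}
For \eqref{hard}, a selected client performs the update
\begin{equation}\label{zupd}
z_i\leftarrow rz_i+(1-r)(1-q)x_t,\qquad r:=\Big(\frac q{1+q}\Big)^{k_0}\in[0,q].
\end{equation}
Count time from the start of window $w$, and group the clients by $P_w$. At time $0$, the value $z_i$ depends only on $P_1,\dots,P_{w-1}$. Since the weights are products, each group has weighted mean $m_0$. By linearity, the group means also obey \eqref{zupd}.

Subtract $m_0$ from the group means, aggregates and broadcasts, and put $g=-qm_0$. The shifted mean of group $P$ starts at $0$, and in each round $t\in P$ it is updated by
\begin{equation}\label{shift}
\tilde z_P\leftarrow r\tilde z_P+(1-r)\big((1-q)\tilde x_t+g\big).
\end{equation}
Equation \eqref{server} is unchanged by the shift. We have $d_t=0$ for $0<|t|<n$. Only the broadcasts $x_t$ with $t\ge n$ are used, and they involve only differences $d_u$ with $u\ge n-s>-n$. So the past enters only through $g$ and $d_0$, and
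\[
(m_{7n}-m_0,\ d_{7n})^\top=G_w(\xi,q)\,(g,d_0)^\top.
\]
The entries of $G_w$ are fixed polynomials in $\xi$, $q$, $r$ and the coefficients of the window. Setting $q=r=0$ in \eqref{shift} gives \eqref{limit}. Since $(g,d_0)=-q(m,\nu)$, the formula for $\Phi_w$ follows. The bounds hold because all variables are bounded and $0\le r\le q$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
\begin{proof}
Write $u=(g,d_0)$ and consider \eqref{limit}. Suppose that the output $O:=v_1m_{7n}+v_2d_{7n}$ is constant on $\Xi$. Let $\ell_t(\xi)$ be the change in $O$ caused by adding $1$ to the right-hand side of the equation for $m_t$. Both $\ell_t$ and $x_t$ are polynomials in $\xi$. Call a round $t\in[2n,5n]$ \emph{sensitive} if $\ell_t$ is not identically zero on $\Xi$.

\underline{The broadcast is frozen before a sensitive round.} Let $t\in[2n,5n]$ and $t-n<t'<t$. Let $P$ be the largest pattern with $t'+1,\dots,t$ removed, and let $P'=P\cup\{t\}$. Both are patterns. The functions $P(\cdot)$ and $P'(\cdot)$ differ only at $t$, where they equal $t'$ and $t$. Differentiating \eqref{limit} in the direction from the vertex $P'$ to the vertex $P$ therefore gives
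\[
\ell_t(\xi)\,\big(x_{t'}(\xi)-x_t(\xi)\big)=0\qquad(\xi\in\Xi).
\]
Polynomial functions on a simplex have no zero divisors. Hence
\begin{equation}\label{frozen}
t\text{ sensitive}\quad\Longrightarrow\quad x_{t-n+1}=\dots=x_t\ \text{ for all }\xi\in\Xi.
\end{equation}

\underline{Cuts.} At a vertex $P$, the recursion for $t\ge1$ reads
\[
d_t=g+\sum_{j=1}^sa_{j,t}d_{t-j}\ \ (t\in P),\qquad d_t=0\ \ (t\notin P).
\]
Also $d_t=x_t-x_{t'}$ whenever $t'<t$ are consecutive elements of $P$. Call $t\in P\cap[2n,5n]$ a \emph{cut} of $P$ if $P$ has no other element in $[t-n+2,\,t+n-1]$. Every $t\in[2n,5n]$ is a cut of some pattern. If $t$ is a cut of $P$, then $t+n\in P$, and $t$ is also a cut of $P^\sharp:=P\cup\{t-n+1\}$.

Because $s=2n-2$, the rounds from $t+n$ onward use no difference earlier than $d_{t-n+2}$. Thus, at a cut,
\begin{equation}\label{cut}
d_{t+n}=g+a_{n,t+n}d_t,\qquad d_{7n}=\gamma d_t+\gamma'g,
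\end{equation}
where $\gamma$ and $\gamma'$ depend on $P$ only through $P\cap[t,7n]$. Applying \eqref{cut} to the input $(0,1)$ and using $\phi_w(P)\ne0$ shows that $\gamma\ne0$. By \eqref{frozen},
\begin{equation}\label{erase}
\text{if a cut $t$ of $P$ is sensitive, then $d_t=0$ at the vertex $P^\sharp$.}
\end{equation}

\underline{Existence of sensitive rounds.} Suppose first that $v_1\ne0$. Add $1$ to every $m_t$ with $t\ge2n$, and recompute the broadcasts from \eqref{server}. Then $x_t$ is unchanged for $t\le2n$ and increases by $1$ for $t>2n+s$. So the new sequence violates the equations for $m_t$ only in rounds $2n\le t<3n+s$, all of which lie in $[2n,5n]$. The output has changed by $v_1\ne0$. By linearity, one of these rounds is sensitive.

Suppose next that $v_1=0$, and let $[b,b+n-1]\subseteq[2n,5n]$. Take a pattern with a cut at $b$, and add $1$ to the equations for $m_b,\dots,m_{b+n-1}$. This raises $d_b$ by $1$ and leaves the recursion for the later differences unchanged. So $O$ changes by $v_2\gamma\ne0$. In this case, any $n$ consecutive rounds in $[2n,5n]$ contain a sensitive one.

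\underline{The case $g=0$.} Take a sensitive $t$ and a pattern $P$ with a cut at $t$. By \eqref{cut} and \eqref{erase}, $\phi_w(P^\sharp)d_0=d_{7n}=0$. This is impossible, since $d_0\ne0$.

\underline{The case $g\ne0$.} Here $v_1=0$, so $d_{7n}$ is the same at all vertices. Compare \eqref{cut} at $P$ and $P^\sharp$. As $\gamma\ne0$, statement \eqref{erase} extends to every pattern $P$ with a sensitive cut $t$:
\begin{equation}\label{dg}
d_t=0,\qquad d_{t+n}=g\ne0.
\end{equation}
Two rounds $t,t+n\in[2n,5n]$ are cuts of a common pattern. By \eqref{dg}, they cannot both be sensitive. Hence each sensitive round $t\le4n$ is followed by another one at distance at most $n-1$.

Start from a sensitive $t\in[2n,3n-1]$, and follow such steps until reaching or passing $t+n$. By \eqref{frozen}, the broadcast is constant between successive rounds of this chain. So $x_{t+n}=x_t$ for all $\xi$. At a pattern with a cut at $t$, this gives $d_{t+n}=0$, contradicting \eqref{dg}.
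\end{proof}

\subsection{Proof of Lemma \ref{lem:reach}}\label{app:reach}
\begin{proof}
The coefficient arrays with entries in $[-B,B]$ that make a window live form a compact set. So do the pairs $u,v$ with $\|u\|_1=\|v\|_1=1$ and $u_1v_1=0$. On the product of these sets, $\osc_\xi v^\top G_w(\xi,0)u$ is continuous, and it is positive by Lemma \ref{lem:key}. It is therefore bounded below by a constant. By the bounds in Lemma \ref{lem:window}, there is a constant $\delta\in(0,1)$ such that, for every live window and $0\le q\le\delta$,
\begin{equation}\label{osc}
\osc_{\xi\in\Xi}\,v^\top G_w(\xi,q)u\ge2\delta\|v\|_1\|u\|_1
\quad\text{whenever }|v_1|\le\delta|v_2|\text{ or }|u_1|\le\delta|u_2|.
\end{equation}

Fix $A\in\R^2$, and put $u=(m,\nu)$ and $v=(-qA_1,A_2)$. The support function of $\cR_w$ at $A$ is at least
\[
Q:=\max_\xi|A^\top\Phi_w(\xi)u|=\max_\xi|A_1m+v^\top G_w(\xi,q)u|.
\]
In particular, $|A_1m|\le Q+K\|v\|_1\|u\|_1$. If \eqref{osc} applies, then $Q\ge\delta\|v\|_1\|u\|_1$. If it does not, then for $q$ below a constant,
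\[
K\|v\|_1\|u\|_1\le Kq(1+1/\delta)^2|A_1m|\le|A_1m|/2,
\]
and so $Q\ge|A_1m|/2$. In both cases, for a constant $c_0$,
\[
Q\ge c_0\big(|A_1m|+\|v\|_1\|u\|_1\big)\ge c_0\|A\|_1(|m|+q|\nu|).
\]
The right-hand side is the support function of $[-\varrho,\varrho]^2$. Since $\cR_w$ is compact and convex, it contains this square.
\end{proof}

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}
\begin{proof}
\underline{Slow and fast schedules.} In a live window, let $\xi_w^-$ minimize and $\xi_w^+$ maximize $|\phi_w|$. In any other window, let $\xi_w^-=\xi_w^+$ be a point where $|\phi_w|<1/2$. Put $\phi_w^\pm=|\phi_w(\xi_w^\pm)|$ and $b_w=(\phi_w^++\phi_w^-)/2$.

In a live window, $\phi_w$ has constant sign on $\Xi$. So \eqref{osc} with $u=v=(0,1)$ gives $\phi_w^-\le b_w-\delta$ and $\phi_w^+\ge b_w+\delta$, where $b_w\in[1/2,K]$. Choose a constant $\varepsilon\in(0,1)$ such that $|b^{1\pm\varepsilon}-b|\le\delta/2$ on $[1/2,K]$. Define
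\[
\pi_w=b_w^{1+\varepsilon},\qquad \alpha=\frac{1-\varepsilon}{1+\varepsilon}.
\]
There are constants $\vartheta\in(0,1)$ and $c_1$ such that, in every window,
\begin{equation}\label{pm}
\phi_w^-\le\vartheta^2\pi_w^\alpha,\qquad \phi_w^+\ge\pi_w+c_1b_w.
\end{equation}
For a live window, this follows from $\phi_w^-\le\pi_w^\alpha-\delta/2$, $\phi_w^+\ge\pi_w+\delta/2$ and $b_w\le K$. For the other windows, it follows from $\phi_w^\pm=b_w$ and $b_w^\varepsilon\le2^{-\varepsilon}$.

For a nonempty interval $I\subseteq[J]$ of windows, put $\pi(I)=\prod_{w\in I}\pi_w$. Let $Z(y)$ be the largest number of disjoint intervals with $\pi(I)\ge y$. This function is non-increasing, left-continuous and independent of $q$.

Choose $Z(X)$ disjoint intervals with $\pi(I)\ge X$, and shrink each until it is minimal under inclusion with this property. Call them \emph{bursts}, and call the maximal intervals of the remaining windows \emph{gaps}. By the maximality of $Z(X)$, every interval inside a gap has $\pi(I)<X$. Below, $C_1$ is fixed first, and $X_0$ is then taken large enough. In particular, $q\le\min\{q_0,1/3\}$.

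\underline{Gain on a burst.} Let $I=[w_1,w_2]$ be a burst. Since $\pi_w\le K^2$, it has at least three windows when $X>K^4$. By minimality, the product over any proper initial or final segment of $I$ lies in $(1,X)$. Hence $\pi_{w_1},\pi_{w_2}>1$, so both end windows are live. Each interior $\pi_w$ is a ratio of two such products, so $\pi_w>1/X$. For large $X$ we have $c_1X^{-1/(1+\varepsilon)}\ge Kq$, and \eqref{pm} gives
\[
|\det\Phi_w(\xi_w^+)|\ge\phi_w^+-Kq\ge\pi_w\qquad(w_1<w<w_2).
\]

Let $(m,\nu)\in\cR_{w_1-1}$. By Lemma \ref{lem:reach}, $\cR_{w_1}$ has area at least $4c_0^2m^2$. Hence $\cR_{w_2-1}$ has area at least $4c_0^2m^2X/K^4$. The set $\{(m',\nu'):|m'|+q|\nu'|\le\varrho\}$ has area $2\varrho^2/q$, and $qX=C_1$. So some $(m',\nu')\in\cR_{w_2-1}$ satisfies
\[
|m'|+q|\nu'|\ge c_0K^{-2}\sqrt{C_1}\,|m|.
\]
Fix $C_1\ge1$ with $c_0^2K^{-2}\sqrt{C_1}\ge3$. A second application of Lemma \ref{lem:reach} gives
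\begin{equation}\label{gain}
(3m,0)\in\cR_{w_2}.
\end{equation}

\underline{Loss on a gap.} We enter a gap either at the initial state or at a point given by \eqref{gain}. In both cases $\eta:=|\nu/m|\le2$. Use $\xi_w^-$ throughout the gap. Put $Y=1$ at its start, and
\[
Y_w=1+\vartheta\pi_w^\alpha Y_{w-1}=1+\sum_{I}\vartheta^{|I|}\pi(I)^\alpha\le\frac{X^\alpha}{1-\vartheta},
\]
where $I$ runs over the intervals in the gap that end at $w$. Let $K'=(K+1)/\vartheta\ge2$. We show by induction that $\eta\le K'Y_w$ after window $w$.

If $\eta\le K'Y_{w-1}$ before window $w$, then
\[
Kq(1+\eta)\le2KK'qY_{w-1}\le1-\vartheta
\]
for large $X$, because $qX^\alpha\to0$. By Lemma \ref{lem:window} and \eqref{pm}, the next point $(m',\nu')$ satisfies
\begin{align*}
|m'|&\ge(1-2KK'qY_{w-1})|m|\ge\vartheta|m|,\\
|\nu'|&\le\big(K+(\phi_w^-+Kq)\eta\big)|m|\le(K+1+\vartheta^2\pi_w^\alpha K'Y_{w-1})|m|=\vartheta K'Y_w|m|.
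\end{align*}
This completes the induction. It also shows that $\log|m|$ falls by at most $2KK'qY_{w-1}/\vartheta$ in window $w$.

\underline{Summation.} The intervals of length $l$ split into $l$ families of disjoint intervals, according to their starting point modulo $l$. So at most $lZ(y)$ of them have $\pi(I)\ge y$. Summing over all windows in all gaps,
\[
\sum_wY_{w-1}\le J+\sum_{I:\,\pi(I)<X}\vartheta^{|I|}\pi(I)^\alpha
\le J+\sum_{l\ge1}l\vartheta^l\int_0^X\alpha y^{\alpha-1}Z(y)\,dy.
\]
Initially $\log|m|\ge-1$, and each of the $Z(X)$ bursts adds $\log3>1$. This gives \eqref{balance} for a constant $C_2$. The final point has $\eta\le K'X^\alpha/(1-\vartheta)$, which gives the bound on $\nu$ after enlarging $C_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
By homogeneity, take $x_0=1$. Let $J=\max\{0,\lfloor(T-n)/(7n)\rfloor\}$. After round $7nJ$, select all clients in every $n$th round and none in between. We have $T-7nJ<8n$, and either $J=0$ or $T-7nJ\ge n$. As in the proof of Lemma \ref{lem:window}, $x_T$ is then a fixed linear functional of the state $(m,\nu)$ after window $J$, and
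\[
|x_T-m|\le K''q(|m|+|\nu|)
\]
for a constant $K''$. Enlarge $X_0$ so that this functional has absolute value at least $|m|/2$ at the point given by Lemma \ref{lem:chain}. Then some actual choice of $\xi^1,\dots,\xi^J$ also gives $|x_T|\ge|m|/2$.

\underline{Choice of the curvature.} Put
\[
X_-=\max\{X_0,\,C_1\beta/L\},\qquad X_+=C_1\beta/\mu,\qquad S=\max_{X_-\le y\le X_+}yZ(y).
\]
For $\kappa\ge X_0$ we have $X_-\le X_+$. The maximum is attained because $yZ(y)$ is upper semicontinuous. Every $X\in[X_-,X_+]$ gives a curvature $\lambda=\beta q\in[\mu,L]$.

Let $y_1=C_3\beta/L$, where the constant $C_3$ is so large that $y_1\ge X_-$ and $C_2y_1^{\alpha-1}\le(1-\alpha)/2$. Use $Z(y)\le J$ for $y\le y_1$, and $Z(y)\le S/y$ for $y_1\le y\le X_+$. For $X\le X_+$, this gives
\[
C_2\Big(J+\int_0^Xy^{\alpha-1}Z(y)\,dy\Big)\le\Lambda+\frac S2,\qquad \Lambda:=\frac{2C_2Jy_1}{\alpha}.
\]
By \eqref{balance},
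\[
\log|m|\ge-1+\frac{XZ(X)-S/2-\Lambda}{X}.
\]
If $S\ge2\Lambda$, choose $X$ with $XZ(X)=S$. Then $\log|m|\ge-1$. If $S<2\Lambda$, choose $X=X_+$. Then
\[
\log|m|\ge-1-\frac{2\Lambda}{X_+}=-1-\frac{4C_2C_3}{\alpha C_1}\cdot\frac J\kappa.
\]
Since $J\le T$, the required bound holds in both cases.

\underline{Equal weights and nonempty rounds.} Add one more client with the same loss, and select it in every round. For fixed $T$, the point $x_T$ is a continuous function of the weights. We can therefore give this client a small positive weight and make all weights rational, while reducing $|x_T|$ by a factor of at most $2$. Replacing each client by a suitable number of copies makes the weights equal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}\label{app:const}
\begin{proof}
We argue through omitted values, as is done in simultaneous stabilization \cite{Blondel}. Let $j=1$ denote full participation and $j=2$ alternating participation. Let $q=\lambda/\beta\in\{\sigma,2\sigma\}$, where $\sigma=\mu/\beta\le1/6$. Let $\varrho$ be the largest of the four values of $\limsup|x_t|^{1/t}$. We may assume $\varrho<1$. Put $\gamma=\min\{1-\varrho,1/10\}$.

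Let $y_t$ be the local model computed in round $t$, with $y_t=1$ for $t\le0$. With $r$ as in \eqref{zupd},
\[
y_t=ry_{t-j}+(1-r)x_t\quad(t\ge1),\qquad m_t=\frac{1-q}j\sum_{l=0}^{j-1}y_{t-l}\quad(t\ge0).
\]
Define $\hat x(\zeta)=\sum_{t\ge0}(x_t-1)\zeta^t$, $Q_1=1$, $Q_2=(1+\zeta)/2$, and
\[
F=\zeta+(1-\zeta)\sum_{l=1}^sa_l\zeta^l,\qquad
V_q=\frac{1-r\zeta^j}{(1-q)(1-r)}=\frac1{1-q}+b_q(1-\zeta^j).
\]
Here $b_q=r/((1-q)(1-r))\in[0,3q/2]$. The generating function of $m_t-1$ is $Q_j\hat x/V_q-q/(1-\zeta)$. By \eqref{server}, multiplying it by $F$ gives $\hat x$. Hence
\begin{equation}\label{gen}
(V_q-Q_jF)\,(1-\zeta)\hat x=-qV_qF.
\end{equation}
The function $(1-\zeta)\hat x=(1-\zeta)\sum_tx_t\zeta^t-1$ is holomorphic for $|\zeta|<1+\gamma$. So \eqref{gen} holds on the disc $|\zeta-1|<\gamma$. On this disc $|1-\zeta^j|\le0.21$, and thus $V_q\ne0$. If $Q_jF=V_q$ at a point of the disc, then $F\ne0$ there, which contradicts \eqref{gen}. Therefore $Q_jF\ne V_q$ throughout the disc, for both values of $q$.

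The difference $W=V_{2\sigma}-V_\sigma$ satisfies $|W|\ge\sigma-0.63\sigma>0$ on the disc. Hence
\[
\Psi=(Q_jF-V_\sigma)/W
\]
is holomorphic there and omits $0$ and $1$. Also $\Psi(1)=-(1-2\sigma)$. Each of $V_\sigma'(1)$, $W(1)$ and $W'(1)$ has absolute value at most $6\sigma$. Differentiating $Q_jF=V_\sigma+W\Psi$ and using \eqref{landau}, we get
\[
|(Q_jF)'(1)|\le(12+6C_{\rm L})\,\sigma/\gamma\qquad(j=1,2).
\]
On the other hand, $(Q_2F)'(1)-(Q_1F)'(1)=F(1)/2=1/2$. Thus $\gamma\le(48+24C_{\rm L})\sigma$. Since $1-\varrho\le10\gamma$, the theorem follows.
\end{proof}

\end{document}
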